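# Short Proofs of Weight Bounds for Halfspaces over Hamming Balls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\{0,1\}^n_{\le k}$ be the set of Boolean vectors with at most $k$ ones. Long and Servedio showed that some halfspaces over this domain need integer weights of size $2^{(n\log k)/2-O(n)}$. Their argument depends on the proof of Håstad's lower bound for the whole cube. We give a direct proof that consists of adding up inequalities over subcubes. It covers a wider range of parameters, and Håstad's bound $2^{(n\log n)/2-O(n)}$ is a special case.

We also give short proofs of their two main theorems on $\varepsilon$-approximation, the upper bound $k^{O(k/\varepsilon)}$ and the lower bound $k^{\Omega(\varepsilon^{-1/(k-1)})-1}$, both under weaker hypotheses.

**Keywords:** halfspaces, integer weights, Hamming balls, decision lists

## 1. INTRODUCTION AND MOTIVATION

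A linear classifier with small integer weights has a large margin, which makes it easier to learn. When examples are sparse, the classifier has fewer inputs to get right, so one may hope that smaller weights suffice. Long and Servedio [3] investigated how far this hope is justified.

A *halfspace* over $S\subseteq\{0,1\}^n$ is a function on $S$ of the form $f(x)=\mathrm{sign}(w\cdot x-\theta)$. Its *weight* is the least value of $\max_i|w_i|$ among representations with $w\in\mathbb Z^n$. An *$\varepsilon$-approximator* for $f$ is a halfspace that differs from $f$ on at most an $\varepsilon$ fraction of $S$.

Three results are singled out as main results in [3]: Theorem 4 on exact representation, and Theorems 5 and 7 on approximation. (Numbering and comparisons refer to the conference version.) We prove all three from scratch. The first proof is our principal contribution.

### 1.1 Previous Work and Our Results

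**Prior work on exact representation.** Over the whole cube, weight $n^{O(n)}$ always suffices [4]. Håstad [2] proved a lower bound of $2^{(n\log n)/2-O(n)}$ when $n$ is a power of two, and Alon and Vu [1] extended his construction to all $n$. Håstad's function reads its input as a truth table and outputs the sign of the last nonzero Fourier coefficient, in a specially chosen order.

Theorem 4 of [3] concerns $k=2^\ell$ and $n=rk+1$. It gives an explicit halfspace of weight $2^{(n\log k)/2-O(n)}$ over a ball of radius $2k+1$. The proof concatenates $r$ copies of Håstad's function and passes to Fourier-transformed weights. It compares these weights across blocks, and imports their growth within each block from Håstad's proof.

**Our results on exact representation.** Theorem 1 gives this bound for a different explicit halfspace, already at radius $k$ and with no divisibility conditions.

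Several ingredients are borrowed. Ranking Fourier coefficients lexicographically, and gaining a factor of about $2^{d-1}$ from a parity of degree $d$, are ideas of [2]. Joining several cubes appears in [1, 3]. The new step is to compare *two* truth tables, one coefficient at a time. This is reminiscent of the classical $2^{\Omega(n)}$ bound for the greater-than function (see [5, Lemma 8]).

**Prior work on approximation.** Theorem 5 of [3] gives every halfspace over $\{0,1\}^n_{\le k}$ an $\varepsilon$-approximator of weight $k^{O(k/\varepsilon)}$, provided $k^2/n\le c\varepsilon$ for a small constant $c$. Its error analysis passes to a product distribution and bounds the boundary of a monotone function on a grid.

Theorem 7 of [3] shows, for $k\ge3$ and $\varepsilon\ge4k/n$, that approximating a particular decision list requires weight $k^{\Omega(\varepsilon^{-1/(k-1)})-1}$. Its proof discards coordinates with the wrong sign and then analyzes several kinds of blocks. Exact representation of decision lists over Hamming balls by polynomials of higher degree was later studied in [6].

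**Our results on approximation.** Theorem 3 proves the upper bound with no condition on $k^2/n$. As in [3], we make the sorted weights constant on intervals and then solve a linear program. The error analysis becomes a single shift of the coordinates.

Theorem 5 proves the lower bound for all $\varepsilon\ge(k/n)^{k-1}$. From [3] we take the removal of the threshold and the idea of finding errors among weights of similar size. Pairing adjacent coordinates at the outset eliminates the sign corrections and the analysis of blocks.

**Discussion.** In the exact lower bound, using two truth tables lets us weigh any set against any other, even when they overlap. As a result, any ordering of the parities by degree will do, and the weights never have to be transformed. Passing from one cube to another needs no separate argument. Although the number of variables doubles, each parity contributes its factor twice, so the leading term $(n\log k)/2$ is preserved.

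**Preliminaries.** We set $\mathrm{sign}(0)=1$ and $[n]=\{1,\dots,n\}$. Logarithms are binary unless a base is shown. We identify sets with their indicator vectors and write $u(A)=\sum_{z\in A}u(z)$. Substituting $1-2x_i$ for a $\pm1$ variable doubles the magnitude of its weight, so our lower bounds transfer to the $\pm1$ encoding with the loss of a factor of 2.

## 2. LOWER BOUNDS FOR EXACT REPRESENTATION

**Theorem 1.** *Let $n\ge16$ and $3\le k\le n$. There is an explicit halfspace whose weight over $\{0,1\}^n_{\le k}$ is at least*
$$\max\left\{(k/128)^{\lfloor n/2\rfloor},\ k^{(n-16)/32}\right\}.$$
*In particular, its weight is at least $2^{(n\log k)/2-O(n)}$, and is $k^{\Omega(n)}$.*

Enlarging the ball only adds constraints, so this gives Theorem 4 of [3]. (For $k\le2$ in that theorem, apply ours with radius 3. The cases $n<16$ are absorbed by the $O(n)$ term.)

We will obtain Theorem 1 by choosing parameters in the following statement.

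**Proposition 2.** *Let $s_1,\dots,s_r$ be powers of two with sum $m$ and maximum $K\ge4$. The halfspace $G$ defined below has weight at least*
$$\frac1K\prod_{i=1}^r 4\left(\frac{s_i}{4}\right)^{s_i}$$
*over $\{0,1\}^{2m}_{\le 3K/4}$.*

**Setup.** Let $X$ be the disjoint union of the $r$ cubes $\{-1,1\}^{\log s_i}$, so $|X|=m$. A *parity of degree $d$* is a function on $X$ that is a product of $d$ distinct coordinates on one cube and is zero on the others. List all parities of degree at least two as $\chi_1,\dots,\chi_N$, with degrees $2=d_1\le\dots\le d_N$.

Let $P_j=\{z\in X:\chi_j(z)=1\}$ and $P_0=\emptyset$. Fixing the $d_j$ coordinates used by $\chi_j$ partitions $P_j$ into
$$c_j=2^{d_j-1}$$
subcubes, which we call its *cells*. The set $P_j$ has at most $K/2$ points, and each cell has at most $K/4$.

If $A$ is either $P_j$ or one of its cells, then
$$\chi_j(A)>0\qquad\text{and}\qquad\chi_i(A)=0\quad\text{for all }i>j.\tag{1}$$
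The first claim is immediate. For the second, $\chi_i$ either lives on another cube or, since $d_i\ge d_j$, uses a coordinate that $\chi_j$ does not. Flipping that coordinate preserves $A$ and negates $\chi_i$.

**The construction.** An input of $2m$ bits is a pair of sets $A,B\subseteq X$. Define $G(A,B)$ to be the sign of the last nonzero entry of
$$-\chi_1(B),\ \chi_1(A),\ -\chi_2(B),\ \chi_2(A),\ \dots,\ -\chi_N(B),\ \chi_N(A),$$
or $1$ if all entries vanish. The entries are integers of magnitude at most $K$, so $G$ is the halfspace
$$G(A,B)=\mathrm{sign}\left(\sum_{j=1}^N\Big((K+1)^{2j}\chi_j(A)-(K+1)^{2j-1}\chi_j(B)\Big)\right).$$

Informally, a single cell on one side outweighs the entire previous set on the other side. Each time we change sides, the total weight is therefore multiplied by the number of cells.

**Proof of Proposition 2.** By (1), for every $j\in[N]$ and every cell $C$ of $P_j$,
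$$G(\emptyset,\emptyset)=1,\qquad G(P_{j-1},C)=-1,\qquad G(C,P_j)=1.$$
Each of these inputs has at most $3K/4$ ones. Suppose $\mathrm{sign}(u(A)-v(B)-\theta)$ agrees with $G$ on them, where $u,v\in\mathbb Z^X$. Then
$$\theta\le0,\qquad v(C)+\theta>u(P_{j-1}),\qquad u(C)\ge v(P_j)+\theta.$$
Combining these, with $C'$ ranging over the cells of $P_j$, gives
$$u(C)\ \ge\ v(P_j)+\theta\ \ge\ \sum_{C'}\big(v(C')+\theta\big)\ >\ c_j\,u(P_{j-1}).\tag{2}$$

Summing (2) over $C$ yields $u(P_j)>c_j^2\,u(P_{j-1})$. For $j=1$, inequality (2) and integrality give $u(C)\ge1$ for both cells, so $u(P_1)\ge2=c_1^2/2$. Hence $u(P_N)\ge\frac12\prod_jc_j^2$. Since $|P_N|\le K/2$, some weight $u(z)$ is at least $\frac1K\prod_jc_j^2$.

It remains to evaluate the product. A cube with $s=2^\ell$ points contributes
$$\sum_{\emptyset\ne\alpha\subseteq[\ell]}2(|\alpha|-1)=\ell s-2(s-1)$$
to its logarithm, since singletons $\alpha$ add nothing to the sum. This is a factor of $4(s/4)^s$. ∎

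**Proof of Theorem 1.** Take $m=\lfloor n/2\rfloor$, leaving one variable unused if $n$ is odd. Let $K$ be the largest power of two not exceeding $\min\{4k/3,m\}$. Then $K\ge4$ and $3K/4\le k$. Also $K>k/4$, because either $2K>4k/3$ or $2K\ge m+1>k/2$.

Write $m$ as a sum of $\lfloor m/K\rfloor$ copies of $K$ and some distinct smaller powers of two, and apply Proposition 2. The smaller summands have the form $K2^{-a}$, so
$$\prod_i(s_i/K)^{s_i}\ \ge\ 2^{-K\sum_{a\ge1}a2^{-a}}=4^{-K}.$$
Since $K4^K\le8^m$, the weight is at least
$$\frac{(K/4)^m}{K4^K}\ \ge\ (K/32)^m\ \ge\ (k/128)^m.$$

For the second bound, note that every factor $4(s_i/4)^{s_i}$ is at least 1. The cubes of size $K$ cover at least $(m+1)/2>n/4$ points, and each contributes $4(K/4)^K\ge K^{K/4}$. So the weight is at least $K^{n/16-1}$. Finally, $K\ge\max\{4,k/4\}\ge\sqrt k$. ∎

## 3. UPPER BOUND FOR APPROXIMATING HALFSPACES

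**Theorem 3.** *Let $1\le k\le n$ and $0<\varepsilon\le1$. Every halfspace $f$ over $\{0,1\}^n_{\le k}$ has an $\varepsilon$-approximator of weight at most $(k+2)^{\lceil k/\varepsilon\rceil+1}$.*

For $k\ge2$ this bound is $k^{O(k/\varepsilon)}$. For $k=1$, the weights $w_i=(f(\{i\})-f(\emptyset))/2$ and threshold $-f(\emptyset)/2$ represent $f$ exactly with weight at most 1. Thus we recover Theorem 5 of [3].

The idea is to round the weights down. This can only remove positive inputs, and a shift shows that it removes few of them. We then make the weights integral using the following lemma. Its proof is the usual determinant argument [4], given in Appendix A.

**Lemma 4.** *For $k\ge1$, a halfspace over $\{0,1\}^n_{\le k}$ whose real weights take $t$ distinct values has weight at most $(k+2)^{t+1}$.*

**Proof of Theorem 3.** Write $f(x)=\mathrm{sign}(w\cdot x-\theta)$, with the variables ordered so that $w_1\le\dots\le w_n$. Put $s=\lfloor\varepsilon n/k\rfloor$. Cut $[n]$ into consecutive intervals of length $s+1$, the last possibly shorter. There are at most $\lceil k/\varepsilon\rceil$ of them.

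Let $w'_i$ be the smallest weight in the interval containing $i$, and let $g(x)=\mathrm{sign}(w'\cdot x-\theta)$. Since $w'_i\le w_i$, we have $g\le f$.

We also have $w'_{i+s}\ge w_i$ for $i\le n-s$. So if $f(x)=1$ and the last $s$ coordinates of $x$ are zero, then shifting $x$ right by $s$ places gives a point of the ball where $g=1$. This map is injective. Each coordinate of a uniform point of the ball equals 1 with probability at most $k/n$, so
$$\Pr[f\ne g]=\Pr[f=1]-\Pr[g=1]\le sk/n\le\varepsilon.$$
Now apply Lemma 4 to $g$. ∎

## 4. LOWER BOUNDS FOR APPROXIMATING HALFSPACES

Let $DL(x)=\mathrm{sign}(\sum_i(-2)^ix_i)$. On a nonzero input, its value is $(-1)^i$ for the last position $i$ that holds a one.

**Theorem 5.** *Let $3\le k\le n$ and $\varepsilon\ge(k/n)^{k-1}$. Suppose $DL$ has an $\varepsilon$-approximator over $\{0,1\}^n_{\le k}$ of weight at most $W$, where $W$ is a positive integer. Then*
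$$W\ \ge\ k^{\frac1{800}\varepsilon^{-1/(k-1)}-1}.$$

The hypothesis holds whenever $\varepsilon\ge4k/n$, so this gives Theorem 7 of [3].

The idea is that small weights occupy few scales. Any $k-1$ weights of the same sign and scale overrule one further weight of no larger scale, whereas $DL$ always obeys the last coordinate.

**Proof.** Let $h(x)=\mathrm{sign}(w\cdot x-\theta)$ be the approximator, with integers $|w_i|\le W$. Without changing $h$ on the ball, we may take $\theta\in\mathbb Z+\frac12$ and $|\theta|\le kW+\frac12$. The integers $v_i=2kw_i-2\theta$ are odd, so
$$1\le|v_i|\le5kW\le(kW)^{5/2}.$$
On inputs with exactly $k$ ones, $h(x)=\mathrm{sign}(v\cdot x)$.

**Types.** Form the $m=\lfloor n/2\rfloor\ge n/3$ pairs $\{1,2\},\{3,4\},\dots$. In each pair, choose a *leader* $a$ maximizing $|v_a|$. The *type* of the pair is
$$\big(\mathrm{sign}(v_a),\ \lfloor\log_{k-1}|v_a|\rfloor\big).$$
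Since $k-1\ge\sqrt k$, the number $q$ of types that occur satisfies
$$q\le2\big(1+5\log_k(kW)\big)\le12\log_k(kW).\tag{3}$$

**Finding errors.** Take any $k$ pairs of a common type $(\sigma,p)$. Form two inputs by selecting the leaders of the first $k-1$ pairs, together with either member of the last pair.

The $v$-weights of these leaders all have sign $\sigma$, and their sum has magnitude at least $(k-1)^{p+1}$. Both $v$-weights in the last pair have smaller magnitude than this. So $h=\sigma$ on both inputs. But $DL$ takes opposite values on them, so $h$ errs on one. Different sets of $k$ pairs give different errors, because an input determines which pairs it meets.

**Counting errors.** We claim that $\varepsilon\ge(66q)^{1-k}$. If $m<2qk$, then $k/n>1/(6q)$, and the claim follows from the hypothesis on $\varepsilon$.

Otherwise, at least $m/2\ge n/6$ pairs belong to types that have at least $k$ pairs. Let $m_1,m_2,\dots$ be the sizes of these types. By convexity, the number of errors is at least
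$$\sum_i\binom{m_i}{k}\ \ge\ \sum_i\left(\frac{m_i}{k}\right)^k\ \ge\ q^{1-k}\left(\frac n{6k}\right)^k.$$
The ball has at most $(en/k)^k$ points, so $\varepsilon\ge q^{1-k}(6e)^{-k}$. The claim follows because $k\le\frac32(k-1)$ and $(6e)^{3/2}<66$.

Together with (3), the claim gives $\varepsilon^{-1/(k-1)}\le66q\le800\log_k(kW)$, as required. ∎

## 5. CONCLUSION

The three main bounds of [3] follow from a sum over cells, a shift, and a count of pairs, respectively. The first argument also gives a short proof of Håstad's bound in the form $2^{(n\log n)/2-O(n)}$. For $n\ge8$ a power of two, a single cube of size $n/2$ in Proposition 2 yields weight at least $(n/8)^{n/2-1}$. Here the linear term in the exponent is $-3n/2$, whereas Håstad's finer analysis gives about $-n$.

For approximation with fixed $k$, our arguments leave open the gap between the exponents $\varepsilon^{-1/(k-1)}$ and $\varepsilon^{-1}$, a question raised in [3].

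## APPENDIX

## A. PROOF OF LEMMA 4

Let $g$ be the halfspace. Group the coordinates into $t$ classes of equal weight, and let $y(x)\in\mathbb Z^t$ record how many ones $x$ has in each class. Consider the following system in the unknowns $z=(a,\tau)\in\mathbb R^{t+1}$:
$$g(x)\big(a\cdot y(x)-\tau\big)\ge1\qquad\text{for all }x\in\{0,1\}^n_{\le k}.$$

The system is feasible: lower the given threshold slightly to remove ties, and then scale. The constraints from $x=0$ and from one unit vector in each class are linearly independent, so the feasible region has a vertex $z$. This vertex solves $Rz=\mathbf 1$ for a nonsingular integer matrix $R$ of order $t+1$ whose rows have $\ell_1$-norm at most $k+1$.

Since $|\det R|\ge1$, the vector $|\det R|\,z$ is also feasible. By Cramer's rule, each of its entries is, up to sign, the determinant of an integer matrix whose rows have $\ell_1$-norm at most $k+2$. Each entry is therefore an integer of magnitude at most $(k+2)^{t+1}$. Giving every coordinate the entry for its class, and using the last entry as the threshold, represents $g$. ∎

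## B. REFERENCES

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1):133–160, 1997.

[2] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492, 1994.

[3] P. M. Long and R. A. Servedio. Low-weight halfspaces for sparse Boolean vectors. In *ITCS*, pages 21–36, 2013. Journal version: On the weight of halfspaces over Hamming balls. *SIAM Journal on Discrete Mathematics*, 28(3):1035–1061, 2014.

[4] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 271:376–418, 1961.

[5] V. V. Podolskii. Lower bound on weights of large degree threshold functions. *Logical Methods in Computer Science*, 9(2:13):1–17, 2013.

[6] V. Podolskii and N. V. Proskurin. Polynomial threshold functions for decision lists. arXiv:2207.09371, 2022.
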